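# LIPSCHITZIAN SELECTIONS OF APPROXIMATE ZEROS OF BOUNDED MONOTONE OPERATORS ON $\mathbb R^d$, WITH APPLICATIONS TO CODERIVATIVES IN CONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Lipschitzian selection principle for approximate zeros of bounded maximal monotone operators on $\mathbb R^d$. Operators are compared in a seminorm of order $-1$, and the constant is polynomial in the dimension and the inverse tolerance. We apply it to convex parametric vector set-valued optimization with compact image sets and finitely many parameters and objectives. An exact efficient point and an exact element of the coderivative of the efficient point map can be selected together, Lipschitz continuously in the Hausdorff distance of the data, provided that the parameter and the weight may move by a prescribed small amount. Further applications concern saddle functions and monotone games.

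## 1. INTRODUCTION

Sensitivity analysis of a vector optimization problem produces an efficient point and the rates at which it responds to the parameters. Tanino [21] described these rates by contingent derivatives. Huy, Mordukhovich and Yao [12] and Chuong and Yao [9] described them by coderivatives of the efficient point map $\mathcal F$. Xue, Li, Liao and Yao [22] corrected formulas of these two papers and extended them to set-valued objectives, assuming that certain auxiliary maps have local upper Lipschitzian selections. Later work includes formulas for convex problems [1], Lipschitz moduli for linear problems [8], and second-order formulas under error bounds [4].

Such formulas take the problem as exactly known. This leaves the question of whether their output is itself stable. Suppose that the sets of attainable outcomes are known up to an error $t$ in the Hausdorff distance. Can one report a pair $(y,p^*)$ with
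$$y\in\mathcal F(p),\qquad p^*\in\hat D^*\mathcal F(p,y)(y^*)$$
that changes only by $O(t)$? For a fixed parameter $p$ and a fixed weight $y^*$, both $y$ and $p^*$ can be forced to jump.

We show that the answer is positive once $(p,y^*)$ may move by $\varepsilon$. The result, Theorem 3.2, covers convex problems with nonempty compact image sets, $n$ parameters and $m$ objectives, near a uniformly positive unit weight. The Lipschitz constant is $(2(n+m))^c/\varepsilon$ with $c$ absolute. No smoothness, uniqueness, growth or selection assumption is made, and the decision space is arbitrary. The order $1/\varepsilon$ is optimal, and some power of the dimension is necessary. Our exponent $c$ is large, and we do not determine its best value.

The pair $(p^*,y)$ is a subgradient of a saddle function, so the underlying monotone operator need not have a potential. We therefore prove a selection principle, Theorem 3.1, for all bounded maximal monotone operators on $\mathbb R^d$. It also applies to games whose pseudo-gradient is bounded and monotone near compact convex strategy sets. Exact equilibria of slightly tilted games can then be selected Lipschitz continuously in the uniform norm of the costs (Theorem 3.3).

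The closest earlier results are the following.

- The Brøndsted–Rockafellar theorem [6] and its version for monotone operators [7] find exact points of a graph near approximate ones, for one operator at a time.
- Georgiev [11] obtained continuous dependence on a parameter in Ekeland's principle.
- Attouch and Wets [3] proved Lipschitz stability of the sets of $\varepsilon$-minimizers of convex functions, and Feinstein [10] studied continuity of approximate Nash equilibria. There the error is measured in values, which does not make subgradients small.
- Areces, Duchi and Sommers [2] use random tilts to find points with small residual in stochastic convex and monotone problems.

Sets of points with small residual are generally nonconvex, so Steiner selections [17] do not apply to them. Proximal regularization is not Lipschitz in our sense either (Example 3.1). We know of no earlier Lipschitzian result of the present kind for operators that are not subdifferentials.

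The proof borrows Minty's resolvent and variational inequality [13], the Steiner point, and the volume argument of cutting-plane methods [15]. It also uses the idea behind the transportation formula in [7], that averaging nearby points of a monotone graph causes only a second-order error. The main additional observation is that an averaged resolvent moves almost entirely in directions along which the operator hardly changes. This keeps the Lipschitz constants of successive steps from multiplying.

Section 2 collects definitions and elementary estimates. Section 3 reduces coderivatives to saddle functions, proves the selection principle, and gives the applications and examples.

We write $|\cdot|$ for the Euclidean norm, $B_r(x)$ for the closed ball, $B_r=B_r(0)$ and $B=B_1$. The symbols $d_H$, $\sigma_E$ and $N_E$ denote the Hausdorff distance, the support function and the normal cone of a convex set $E$. For a pointed closed convex cone $K\subset\mathbb R^m$, the positive polar is $K^*$, and the uniformly positive polar of [22] is $K^*_{up}=\operatorname{int}K^*$. The letter $c$ denotes absolute constants, not always the same.

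## 2. BASIC DEFINITIONS AND PRELIMINARIES

**Definition 2.1.** [14]. Let $\Phi:\mathbb R^n\rightrightarrows\mathbb R^m$ and $(p,y)\in\operatorname{gph}\Phi$. The Fréchet coderivative $\hat D^*\Phi(p,y)(y^*)$ consists of all $p^*$ such that
$$\limsup_{(p',y')\xrightarrow{\operatorname{gph}\Phi}(p,y)}\frac{\langle p^*,p'-p\rangle-\langle y^*,y'-y\rangle}{|(p'-p,y'-y)|}\le0 .$$

It is contained in the mixed and normal coderivatives, so the elements selected below belong to all three.

For a function $H(p,w)$ that is convex in $p$ and concave in $w$, we write $\partial H(p,w)$ for the product of its subdifferential in $p$ and its superdifferential in $w$.

**Definition 2.2.** Let $\mathcal M$ be the set of monotone maps $T:\mathbb R^d\rightrightarrows\mathbb R^d$ with closed graph and nonempty convex values contained in $B$.

These are exactly the maximal monotone operators with range in $B$. The class is closed under pointwise convex combinations. We use four standard facts; see [5, 16] and [19, Chapter 12].

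- **(F1)** Each $T\in\mathcal M$ is single-valued almost everywhere, and so defines a bounded measurable function.
- **(F2)** For $T\in\mathcal M$, $x\in\mathbb R^d$ and $\lambda\ge0$, there is a unique $y$ with $x\in y+\lambda T(y)$.
- **(F3)** Let $E$ be nonempty, compact and convex, let $T:E\rightrightarrows B$ have closed graph and nonempty convex values, and let $\psi:E\to\mathbb R^d$ be continuous. Then $\psi(y)-v\in N_E(y)$ for some $y\in E$ and $v\in T(y)$. This follows from Kakutani's theorem.
- **(F4)** A monotone map on an open set $U$, with relatively closed graph and nonempty convex values in $B$, is the restriction to $U$ of some $T\in\mathcal M$.

For a bounded measurable function $\phi$ and $s>0$, let $\phi_s(y)$ be its mean over $B_s(y)$.

**Definition 2.3.** For $T,\tilde T\in\mathcal M$ and $U\subset\mathbb R^d$, put
$$\|T-\tilde T\|_U=\sup\{s\,|T_s(y)-\tilde T_s(y)| : s>0,\ B_s(y)\subset U\},$$
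with $\sup\emptyset=0$.

Part (iii) of the next lemma shows that this seminorm is controlled by function values alone.

**Lemma 2.1.** (i) *For bounded measurable $\phi$ on $\mathbb R^d$,*
$$|\phi_s(y)-\phi_{s'}(y')|\le 2d\,\sup|\phi|\;\frac{|y-y'|+|s-s'|}{\max\{s,s'\}}.\tag{1}$$
*If $s=s'$, the supremum may be taken over the two balls.*

(ii) *If $T\in\mathcal M$, then $T_s\in\mathcal M$, $T_s(y)\in\operatorname{conv}T(B_s(y))$, and*
$$\langle T_s(y')-v,\,y'-y\rangle\ge-2s\qquad\text{for all }(y,v)\in\operatorname{gph}T,\ y'\in\mathbb R^d.\tag{2}$$

(iii) *Split $x\in\mathbb R^d$ into blocks $x_1,\dots,x_k$. Suppose that $T-\tilde T=(\nabla_{x_1}\phi_1,\dots,\nabla_{x_k}\phi_k)$ almost everywhere on an open set $U$, where $\phi_i$ is continuous and is locally Lipschitz in $x_i$. Then*
$$\|T-\tilde T\|_U\le d^2\max_i\sup_U|\phi_i|.\tag{3}$$

*Proof.* Let $V_d$ be the volume of $B\subset\mathbb R^d$. An inscribed double cone gives $2V_{d-1}\le dV_d$.

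(i) Translating a ball of radius $s$ by $\xi$ changes its uniform density by at most $2V_{d-1}|\xi|/(sV_d)\le d|\xi|/s$ in $L^1$. For concentric balls with $s'\le s$, the $L^1$ distance is $2(1-(s'/s)^d)\le2d(s-s')/s$. Translate the larger ball first, and then shrink it.

(ii) Monotonicity and the convex hull inclusion survive averaging, and $T_s$ is continuous by (i). For $w\in B$, monotonicity gives $\langle T(y'+sw)-v,y'-y\rangle\ge-2s$. Averaging gives (2).

(iii) Let $e$ be a unit vector in the $i$-th block. Integration along lines parallel to $e$ bounds the mean of $\langle\nabla_{x_i}\phi_i,e\rangle$ over $B_s(y)$ by $2V_{d-1}\sup|\phi_i|/(sV_d)$. There are at most $d$ blocks. ∎

For a convex body $W$, let $Q(W)$ be the covariance matrix of the uniform distribution on $W$.

**Lemma 2.2.** (i) *Let a convex body $W$ have width $l$ in a unit direction $e$. A slab of width $l'$ normal to $e$ contains at most the fraction $dl'/l$ of the volume of $W$, and*
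$$\frac{l^2}{12d^2}\le\langle Q(W)e,e\rangle\le\frac{l^2}{4}.$$

(ii) *On convex bodies contained in $2B$ and containing a ball of radius $\eta$, the map $Q$ is Lipschitz from $d_H$ to the Frobenius norm, with constant $cd/\eta$.*

*Proof.* (i) Join a section normal to $e$ to a highest and a lowest point of $W$. The two cones have total volume $l/d$ times the area of the section. So the density of $\langle e,\cdot\rangle$ is at most $d/l$. This gives the slab estimate, and also the lower bound, since a density bounded by $\mu$ has variance at least $1/(12\mu^2)$. The upper bound holds for any distribution on an interval of length $l$.

(ii) Let $t=d_H(W,\tilde W)$. Then $W\cup\tilde W\subset W+tB$, which lies in a translate of $(1+t/\eta)W$. So the uniform densities on $W$ and on $W\cup\tilde W$ differ by at most $2dt/\eta$ in $L^1$. The same holds for $\tilde W$. Now compare first and second moments. ∎

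Let $d\omega$ be the uniform probability on the unit sphere. The Steiner point of a nonempty compact convex set $\Omega$ is
$$\operatorname{St}\Omega=\int\nabla\sigma_\Omega(\omega)\,d\omega=d\int\sigma_\Omega(\omega)\,\omega\,d\omega .$$
It lies in $\Omega$ and is $d$-Lipschitz with respect to $d_H$; see [17].

**Lemma 2.3.** *There is a vector $q$ with $\operatorname{St}\Omega\pm q\in\Omega$ and $|q|\ge\operatorname{diam}\Omega/(2d^2)$.*

*Proof.* Put $q_i=\int\omega_i\nabla\sigma_\Omega(\omega)\,d\omega$. The functions $1\pm\omega_i$ are probability densities, so $\operatorname{St}\Omega\pm q_i\in\Omega$. With $e_i$ the coordinate vectors,
$$\sum_i\langle q_i,e_i\rangle=\int\sigma_\Omega\,d\omega\ge\frac{\operatorname{diam}\Omega}{2}\int|\omega_1|\,d\omega\ge\frac{\operatorname{diam}\Omega}{2d}.$$
Take the longest $q_i$. ∎

## 3. MAIN RESULTS

Let $X$ be a Banach space, $F:\mathbb R^n\times X\rightrightarrows\mathbb R^m$ and $C:\mathbb R^n\rightrightarrows X$. Let $K\subset\mathbb R^m$ be a pointed closed convex cone. As in [22], consider
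$$\operatorname{Min}_K\{F(p,x)\mid x\in C(p)\},\tag{4}$$
where $y\in\operatorname{Min}_KA$ means $A\cap(y-K)=\{y\}$. Put $\bar F(p)=F(p,C(p))$ and $\mathcal F(p)=\operatorname{Min}_K\bar F(p)$.

We call $\bar F$ *admissible* on a ball if its values there are nonempty and compact, and the graph of $\bar F+K$ over the ball is convex. In this case
$$H(p,y^*)=\min\{\langle y^*,y\rangle : y\in\bar F(p)\}$$
is concave in $y^*$, and is convex in $p$ for $y^*\in K^*$.

We first reduce coderivatives to $H$. Formulas of this kind are known (compare [1, 22]), and we include a proof for completeness.

**Proposition 3.1.** *Let $\bar F$ be admissible on a ball containing $p$ in its interior, and let $y^*\in K^*_{up}$. Then $(p^*,y)\in\partial H(p,y^*)$ if and only if $y\in\mathcal F(p)$ and $p^*\in\hat D^*\mathcal F(p,y)(y^*)$.*

*Proof.* The supergradients of $H(p,\cdot)$ at $y^*$ are the minimizers of $y^*$ over $\operatorname{conv}\bar F(p)\subset\bar F(p)+K$. Since $y^*$ is strictly positive, they lie in $\bar F(p)$ and are efficient. Thus $(p^*,y)\in\partial H(p,y^*)$ means that $y\in\mathcal F(p)$ and
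$$\langle p^*,p'-p\rangle-\langle y^*,y'-y\rangle\le0\tag{5}$$
for all $p'$ in the ball and $y'\in\bar F(p')$. This implies the coderivative inclusion.

Conversely, let $y\in\mathcal F(p)$, and suppose that the left side of (5) equals $\gamma>0$ at some $(p',y')$. Put $(p_t,y_t)=(1-t)(p,y)+t(p',y')$. Minimizing $y^*$ over the nonempty compact set $\bar F(p_t)\cap(y_t-K)$ gives $k_t\in K$ with $y_t-k_t\in\mathcal F(p_t)$.

For each $w\in K^*$ we have $\langle w,y_t-k_t\rangle\ge H(p_t,w)\to H(p,w)$ as $t\downarrow0$. Taking $w=y^*$ shows that $k_t$ stays bounded. By separation, each cluster point $k$ satisfies $y-k\in\bar F(p)+K$, so $k=0$ by efficiency. Hence $(p_t,y_t-k_t)\to(p,y)$.

At these points the numerator in Definition 2.1 is at least $t\gamma+\beta|k_t|$ for some $\beta>0$, while the denominator is $O(t+|k_t|)$. So $p^*\notin\hat D^*\mathcal F(p,y)(y^*)$. ∎

We turn to monotone operators. The usual way to select an approximate zero is by a resolvent, and this does not suffice.

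**Example 3.1.** Let $T$ be the projection of $\mathbb R$ onto $[-1,1]$. For $0<t<1/2$, obtain $\tilde T\in\mathcal M$ by replacing $T$ with the constant $t/2$ on $(-t,2t)$ and filling the two jumps. By (3), $\|T-\tilde T\|_{\mathbb R}\le9t^2/8$. However, for every $\lambda>0$,
$$(I+\lambda T)^{-1}(0)=0,\qquad(I+\lambda\tilde T)^{-1}(0)=-t\min\{1,\lambda/2\}.$$

Fix $d\ge1$ and $0<\varepsilon\le1$, and put
$$\eta=\Big(\frac{\varepsilon}{100d}\Big)^4,\qquad M=\eta^{-2},\qquad\delta=\eta^{10}.\tag{6}$$
A further parameter $\theta\in(0,\eta]$ will be chosen last. **The letter $\kappa$ denotes constants of the form $\eta^{-c}$ with $c$ absolute. They may change from line to line, but they never depend on $\theta$.**

The construction alternates two steps. The first is an averaged resolvent. For $T\in\mathcal M$ and $\mathbf x=(x,r)\in\mathbb R^d\times(0,\infty)$, use (F2) to define $J=J(T,\mathbf x)$ and $b=b(T,\mathbf x)\in B$ by
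$$J+Mr\,b=x,\qquad b=T_{\theta^8r}(J).\tag{7}$$
Let $z=Z(T,\mathbf x)$ be the mean of $J(T,\cdot)$ over the ball of $\mathbb R^{d+1}$ with center $\mathbf x$ and radius $\theta^4r$. Put $R=\theta^6r$.

**Proposition 3.2.** (i) *$B_R(z)\subset B_{3Mr}(x)$ and $|b|\le\operatorname{dist}(0,T(B_r(x)))+2\eta$.*

(ii) *$\langle b-v,y-z\rangle\le\kappa\theta^2R$ for all $y\in B_R(z)$ and $v\in T(y)$.*

(iii) *Let $\tilde z,\tilde b$ correspond to $(\tilde T,\tilde x,\tilde r)$, and let $U\supset B_{3Mr}(x)\cup B_{3M\tilde r}(\tilde x)$. Put $\ell=|\tilde x-x|+4dM|\tilde r-r|$ and $D=\|\tilde T-T\|_U$. Then*
$$|\tilde z-z|\le\ell+M\theta^{-8}D,\qquad r|\tilde b-b|\le\kappa(\ell+\theta^{-8}D).\tag{8}$$
*If moreover $\ell\le\theta^5r$, then*
$$|\langle b-v,\tilde z-z\rangle|\le\kappa(\theta\ell+\theta^{-8}D)\qquad\text{for all }v\in T(B_R(z)).\tag{9}$$

*Proof.* If $|\mathbf x'-\mathbf x|\le2\theta^4r$, then (7) gives $J(T,\mathbf x')\in B_{2Mr}(x)$. This proves the inclusion in (i). For $y_0\in B_r(x)$ and $v_0\in T(y_0)$, (2) and (7) give
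$$Mr\langle b-v_0,b\rangle\le\langle b-v_0,x-y_0\rangle+2\theta^8r\le4r.$$
Hence $|b|(|b|-|v_0|)\le4\eta^2$, and (i) follows.

The map $I+M\tilde r\,\tilde T_{\theta^8\tilde r}$ does not decrease distances. Evaluate it at $J=J(T,\mathbf x)$ and at $\tilde J=J(\tilde T,\tilde{\mathbf x})$. Using (1), we get
$$|\tilde J-J|\le|\tilde x-x|+3dM|\tilde r-r|+M\theta^{-8}D,\tag{10}$$
provided that $B_{\theta^8r}(J)\subset U$. This proviso holds at all points used in the averages. Averaging (10) gives the first estimate in (8). The second follows from (10) and $rb=(x-J)/M$.

Now fix $T$, $y\in B_R(z)$ and $v\in T(y)$. By (10), $J(T,\cdot)$ is $\kappa$-Lipschitz. So for $|\mathbf x'-\mathbf x|\le2\theta^4r$,
$$|b(T,\mathbf x')-b|\le\kappa\theta^4,\qquad|J(T,\mathbf x')-y|\le\kappa\theta^4r.$$
By (2), $\langle b(T,\mathbf x')-v,J(T,\mathbf x')-y\rangle\ge-4\theta^8r$. Therefore
$$\langle b-v,J(T,\mathbf x')-y\rangle\ge-\kappa\theta^8r.\tag{11}$$

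Let $\bar J(\mathbf x')$ be the mean of $J(T,\cdot)$ over the ball with center $\mathbf x'$ and the fixed radius $\theta^4r$. Put
$$\phi(\mathbf x')=\langle b-v,\bar J(\mathbf x')-y\rangle.$$
By (11), $\phi\ge-\kappa\theta^8r$ on $B_{\theta^4r}(\mathbf x)$. At $\mathbf x'=\mathbf x$ this is (ii).

We also have $\phi(\mathbf x)\le2\theta^6r$, so $\mathbf x$ almost minimizes $\phi$. By (1), applied in $\mathbb R^{d+1}$ to $\nabla J$, the gradient $\nabla\phi$ is Lipschitz on $B_{\theta^4r}(\mathbf x)$ with constant $\kappa/(\theta^4r)$. A step of length $\theta^5r$ against the gradient gives
$$-\kappa\theta^8r\le2\theta^6r-\theta^5r\,|\nabla\phi(\mathbf x)|+\kappa\theta^6r.$$
Thus $|\nabla\phi(\mathbf x)|\le\kappa\theta$, and hence $|\nabla\phi|\le\kappa\theta$ on $B_{\theta^5r}(\mathbf x)$. If $\ell\le\theta^5r$, it follows that
$$|\langle b-v,\bar J(\tilde{\mathbf x})-z\rangle|\le\kappa\theta\ell.$$
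Finally, $\tilde z$ differs from $\bar J(\tilde{\mathbf x})$ only in the operator and in the averaging radius. So (10) gives $|\tilde z-\bar J(\tilde{\mathbf x})|\le M\theta^{-8}D+\kappa\theta^4|\tilde r-r|$. This proves (9). ∎

By (9), one component of $T$ is almost constant near $z$. The next proposition shows that all of $T$ then changes little under translation in that direction. For gradients this follows from the symmetry of the Hessian. In general, monotonicity gives it with a square root.

**Proposition 3.3.** *Let $T\in\mathcal M$, $b\in\mathbb R^d$ and $|\xi|<R/2$. If $|\langle b-v,\xi\rangle|\le\omega$ for all $v\in T(B_R)$, then*
$$\|T(\xi+\cdot)-T\|_{B_{R/2}}\le2d\big(\omega+2\sqrt{\omega|\xi|}\big).$$

*Proof.* Fix $s\le R/2$. By (1), at almost every point of the ball $|y|<R-s$ the Jacobian $G$ of $T_s$ exists and satisfies
$$\|G\|\le2d/s,\qquad|G^\top\xi|\le2d\omega/s.$$
By monotonicity, $G+G^\top$ is positive semidefinite. Hence
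$$|(G+G^\top)\xi|^2\le\|G+G^\top\|\,\langle(G+G^\top)\xi,\xi\rangle\le16d^2\omega|\xi|/s^2 .$$
So $s|G\xi|\le2d(\omega+2\sqrt{\omega|\xi|})$. Integrate along almost every segment $[y,y+\xi]$ in this ball, and pass to all such segments by continuity. ∎

The second step searches within a flat ellipsoid spanned by directions in which the values of $T$ are spread out. It either finds an approximate solution of $b\in T(u)$, or finds a smaller ball on which the values of $T$ occupy much less volume. The ratio of the two radii may be arbitrarily small. Put
$$V(T,A)=\operatorname{vol}\big(\operatorname{conv}T(A)+\eta B\big).$$

**Proposition 3.4.** *To each $T\in\mathcal M$, $R>0$ and $b\in B$ one can assign $u\in\mathbb R^d$ and $\varrho\ge0$, independently of $\theta$, with the following properties.*

(i) *$B_{3M\varrho}(u)\subset B_R$.*

(ii) *If $\varrho>0$, then $V(T,B_{3M\varrho}(u))\le\frac12V(T,B_R)$.*

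(iii) *We have $\operatorname{dist}(b,T(B_\varrho(u)))\le16d^2\eta$, provided that*
$$\langle b-v,y\rangle\le\eta^6R\qquad\text{for all }y\in B_R,\ v\in T(y).\tag{12}$$

(iv) *If $(\tilde u,\tilde\varrho)$ corresponds to $(\tilde T,\tilde R,\tilde b)$ and $R/2\le\tilde R\le2R$, then*
$$|\tilde u-u|+|\tilde\varrho-\varrho|\le\kappa\big(\|\tilde T-T\|_{B_{R/2}}+|\tilde R-R|+R|\tilde b-b|\big).\tag{13}$$

*Proof.* **Step 1: construction.** Put $s=\eta^2R$ and $\tau=3d\eta$, and define
$$W=\operatorname{conv}T_s(B_{R/8})+\eta B,\qquad A=\tfrac14\big(Q(W)-\tau^2I\big)_+,\qquad E=sA(B).$$
Here $(\cdot)_+$ replaces negative eigenvalues by zero. Since $W\subset2B$, we have $\|A\|\le1$ and $E\subset B_s$. Define
$$k(w,y)=\langle T_{\delta|w-y|}(y)-b,\,w-y\rangle-2\delta|w-y|,\qquad k(w,w)=0.$$
By (1), $k$ is $\kappa$-Lipschitz on $\mathbb R^d\times\mathbb R^d$. For $w\in E$ put
$$g(w)=\max_{y\in E}k(w,y)\ge0.$$
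Let $\hat g(w)$ be the least value of $\sum\lambda_ig(w_i)$ over convex combinations $w=\sum\lambda_iw_i$ of points of $E$. It is attained, because the convex hull of the graph of $g$ is compact. Finally, put
$$h=\max_{w,w'\in E}\{\delta|w-w'|-g(w)-g(w')\},\qquad\Omega=\{w\in E:\hat g(w)\le h\},$$
$$u=\operatorname{St}\Omega,\qquad\varrho=\eta^{-5}h.$$

By (F3), there are $w_*\in E$ and $v_*\in T(w_*)$ with $b-v_*\in N_E(w_*)$. For $y\in E$, (2) gives $k(w_*,y)\le\langle v_*-b,w_*-y\rangle\le0$. So $g(w_*)=0$ and $h\ge0$, and $\Omega$ is a compact convex set containing $w_*$. Since $h\le2\delta s$, we have $|u|+3M\varrho\le(\eta^2+6\eta^5)R$. This proves (i).

**Step 2: the size of $\Omega$.** By the definition of $h$ and the convexity of the norm,
$$\delta|w-w'|\le h+\hat g(w)+\hat g(w')\qquad\text{for all }w,w'\in E.\tag{14}$$
In particular, $\Omega=\{w_*\}$ if $h=0$.

Suppose $h>0$. One member $w$ of a pair attaining $h$ satisfies $\delta|w-w_*|\ge h/2+g(w)$. With $\mu=h/(h+2g(w))$, the point $w_*+\mu(w-w_*)$ has $\hat g$-value at most $\mu g(w)\le h$. It therefore lies in $\Omega$, and
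$$\operatorname{diam}\Omega\ge h/(2\delta).\tag{15}$$

**Step 3: points of $\Omega$ are close to approximate solutions.** We claim that for every $w\in\Omega$ there are $y\in E$ and $v\in T(y)$ with
$$|y-w|\le\varrho,\qquad\operatorname{dist}(b-v,N_E(y))\le\eta^4.\tag{16}$$
If $h=0$, take $(w_*,v_*)$. Assume $h>0$.

First let $w',y\in E$ be distinct, and let $v\in T(y)$. Put $y'=(w'+y)/2$ and $l=|w'-y'|$. Since $y'-y=w'-y'$, (2) gives
$$\langle v-b,w'-y'\rangle\le\langle T_{\delta l}(y')-b,w'-y'\rangle+2\delta l\le g(w')+4\delta l.$$
Thus $\langle v-b,w'-y\rangle\le2g(w')+4\delta|w'-y|$, and this also holds for $w'=y$.

Write $w=\sum\lambda_iw_i$ with $\sum\lambda_ig(w_i)\le h$. By (14), $\delta\sum\lambda_i|w_i-w|\le3h$. Applying the last inequality to each $w_i$ and summing, we obtain
$$\langle v-b,w-y\rangle\le14h+4\delta|w-y|\qquad\text{for all }y\in E,\ v\in T(y).$$
By (F3), choose $(y,v)$ with $b-v+\eta^4(w-y)/\varrho\in N_E(y)$. Testing this normal against $w-y$ gives
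$$\eta^4|w-y|^2/\varrho\le\langle v-b,w-y\rangle\le14\eta^5\varrho+4\eta^{10}|w-y|.$$
This forces $|w-y|\le\varrho$, and (16) follows.

**Step 4: proof of (ii).** By Lemma 2.3 and (15), there is $q$ with $u\pm q\in\Omega$ and
$$|q|\ge h/(4d^2\delta)\ge\eta^{-4}\varrho.$$
Put $e=q/|q|$, and let $(y_\pm,v_\pm)$ satisfy (16) for $w=u\pm q$. Monotonicity of $N_E$ gives
$$\langle v_+-v_-,y_+-y_-\rangle\le2\eta^4|y_+-y_-|.$$
Since $|y_+-y_--2q|\le2\varrho$, it follows that $\langle v_+-v_-,e\rangle\le6\eta^4$.

Let $y\in B_{3M\varrho}(u)$ and $v\in T(y)$. Then $y_\pm-y$ is within $4M\varrho$ of $\pm q$. Monotonicity of $T$ gives
$$\pm\langle v-v_\pm,e\rangle\le8M\varrho/|q|\le8\eta^2.$$
So $T(B_{3M\varrho}(u))$ has width at most $16\eta^2+6\eta^4\le\eta$ in the direction $e$. Its convex hull enlarged by $\eta B$ lies in a slab of width $3\eta$. By (i), it also lies in the body $\operatorname{conv}T(B_R)+\eta B$.

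On the other hand, $e$ is in the range of $A$, so $\langle Q(W)e,e\rangle\ge\tau^2$. By Lemma 2.2(i), $W$ has width at least $2\tau=6d\eta$ in the direction $e$. The same holds for $\operatorname{conv}T(B_R)+\eta B\supset W$. The slab estimate now gives (ii).

**Step 5: proof of (iii).** Let $(y,v)$ satisfy (16) for $w=u$. We first show that $v,b\in W$. For a unit vector $e$, put $y'=Re/8$. From (2) and $|y|\le s$ we get $\langle v-T_s(y'),y'\rangle\le4s$. Averaging (12) over $B_s(y')$ gives $\langle b-T_s(y'),y'\rangle\le3s$. So both $\langle v,e\rangle$ and $\langle b,e\rangle$ are at most $\langle T_s(y'),e\rangle+32\eta^2\le\sigma_W(e)$, as required.

Write $b-v=\nu+\zeta$ with $\nu\in N_E(y)$ and $|\zeta|\le\eta^4$. By (12),
$$s|A\nu|=\sigma_E(\nu)=\langle\nu,y\rangle\le\eta^6R+\eta^4s=2\eta^4s.$$
Hence $|A(b-v)|\le3\eta^4$.

Split $b-v=a_1+a_2$ orthogonally, where $a_1$ is the projection onto the eigenspaces of $Q(W)$ with eigenvalues at most $2\tau^2$. On the remaining eigenspaces $A\ge\tau^2/4$, so $|a_2|\le12\eta^4/\tau^2\le\eta$. If $a_1\ne0$, then $|a_1|$ is at most the width of $W$ in the direction of $a_1$, because $b,v\in W$. Lemma 2.2(i) gives $|a_1|\le\sqrt{24}\,d\tau\le15d^2\eta$. This proves (iii).

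**Step 6: proof of (iv).** Let $t$ be the sum in parentheses in (13). All means used in either construction are taken over balls in $B_{R/2}$. If $t=0$, the two constructions coincide, so assume $t>0$.

By (1) and Definition 2.3, $d_H(W,\tilde W)\le\kappa t/R$. The map $(\cdot)_+$ is the projection onto the positive semidefinite cone, and so is nonexpansive in the Frobenius norm. Lemma 2.2(ii) therefore gives $d_H(E,\tilde E)\le\kappa t$. Moreover, on $B_{2s}\times B_{2s}$,
$$|\tilde k-k|\le\delta^{-1}\|\tilde T-T\|_{B_{R/2}}+4s|\tilde b-b|\le\kappa t.$$

Since $k$ is $\kappa$-Lipschitz, there is $t_1=\kappa t$ with the following property. For every $w\in E$ there is $\tilde w\in\tilde E$ with
$$|\tilde w-w|\le t_1,\qquad\tilde g(\tilde w)\le g(w)+t_1,$$
and the same holds with the two constructions exchanged. Hence $|\tilde h-h|\le4t_1$. Taking convex combinations gives the same property for the convex envelopes.

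Let $w\in\Omega$. Then some $\tilde w\in\tilde E$ within $t_1$ of $w$ has envelope value at most $\tilde h+5t_1$. Move $\tilde w$ toward $\tilde w_*$ by the fraction $5t_1/(\tilde h+5t_1)$ of their distance. The resulting point lies in $\tilde\Omega$. By (14), $\delta|\tilde w-\tilde w_*|\le2\tilde h+5t_1$, so the move has length at most $10t_1/\delta$. By symmetry, $d_H(\Omega,\tilde\Omega)\le\kappa t$. The Lipschitz property of the Steiner point gives (13). ∎

We can now prove the selection principle.

**Theorem 3.1.** *There is an absolute constant $c$ with the following property. Let $d\ge1$, $0<\varepsilon\le1$ and $\Lambda=(2d/\varepsilon)^c$. Then there is a map $\Xi:\mathcal M\times\mathbb R^d\times[0,\infty)\to\mathbb R^d$ such that:*

(i) $|\Xi(T,x,r)-x|\le\Lambda r$;

(ii) $\operatorname{dist}\big(0,T(\Xi(T,x,r))\big)\le\operatorname{dist}\big(0,T(B_r(x))\big)+\varepsilon$;

(iii) *for every convex set $U\supset B_{\Lambda r}(x)\cup B_{\Lambda\tilde r}(\tilde x)$,*
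$$|\Xi(\tilde T,\tilde x,\tilde r)-\Xi(T,x,r)|\le(1+\varepsilon)|\tilde x-x|+\Lambda\big(|\tilde r-r|+\|\tilde T-T\|_U\big).$$

*Proof.* We take $\theta$ small enough that $\kappa\theta^2\le\eta^6$ in Proposition 3.2(ii). One more restriction is imposed at the end.

Given $T$, define a *round* $(x,r)\mapsto(x^+,r^+)$ as follows. If $r=0$, nothing changes. If $r>0$, form $z,b,R$ as in Proposition 3.2, apply Proposition 3.4 to $(T(z+\cdot),R,b)$, and set
$$x^+=z+u,\qquad r^+=\varrho.$$
Condition (12) holds by our choice of $\theta$. The two propositions give
$$B_{3Mr^+}(x^+)\subset B_{3Mr}(x),\qquad r^+\le\theta^6r,\tag{17}$$
$$\operatorname{dist}(0,T(B_{r^+}(x^+)))\le\operatorname{dist}(0,T(B_r(x)))+18d^2\eta.\tag{18}$$
If $r^+>0$, they also give
$$V(T,B_{3Mr^+}(x^+))\le\tfrac12V(T,B_{3Mr}(x)).$$

These volumes lie between $\operatorname{vol}(\eta B)$ and $\operatorname{vol}(2B)$. So the radius is zero after
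$$L=\lfloor d\log_2(2/\eta)\rfloor+1\le100d^2/\varepsilon$$
rounds. Let $\Xi(T,x,r)$ be the center after $L$ rounds. Then (17) gives (i) once $\Lambda\ge3M$. Since $18d^2\eta L\le\varepsilon$, (18) gives (ii).

To prove (iii), we may assume that $D=\|\tilde T-T\|_U$ is finite. Put $T^t=(1-t)T+t\tilde T$ for $t\in[0,1]$, and give $\mathbb R^d\times\mathbb R$ the norm $|x|+4dM|r|$. Let $(x(t),r(t))$ be an $\ell$-Lipschitz path with $r(t)\ge0$ and $B_{3Mr(t)}(x(t))\subset U$. We claim that one round, performed with $T^t$ at time $t$, produces a path with Lipschitz constant
$$\ell^+\le(1+\kappa\sqrt\theta)\,\ell+\kappa\theta^{-9}D.\tag{19}$$
It suffices to prove the Lipschitz inequality for each fixed $t$ and all $t'$ sufficiently close to $t$. Write $\Delta=|t'-t|$.

If $r(t)=0$, then (17) gives
$$|x^+(t')-x^+(t)|+4dM\,r^+(t')\le|x(t')-x(t)|+(3+4d\theta^6)M\,r(t')\le\ell\Delta.$$

Suppose that $r(t)>0$. Put $\xi=z(t')-z(t)$ and $R=R(t)$. For small $\Delta$, (8) and (9) give
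$$|\xi|\le(\ell+M\theta^{-8}D)\Delta,\qquad|\langle b(t)-v,\xi\rangle|\le\omega:=\kappa(\theta\ell+\theta^{-8}D)\Delta$$
for all $v\in T^t(B_R(z(t)))$. Apply Proposition 3.3 to $T^t(z(t)+\cdot)$, and use $2\sqrt{\omega|\xi|}\le\sqrt\theta\,|\xi|+\omega/\sqrt\theta$. Replacing $T^t$ by $T^{t'}$ costs a further $D\Delta$, because $B_{R/2}(z(t'))\subset U$. We obtain
$$\|T^{t'}(z(t')+\cdot)-T^t(z(t)+\cdot)\|_{B_{R/2}}\le\kappa(\sqrt\theta\,\ell+\theta^{-9}D)\Delta.$$
By (8) and $R=\theta^6r$, we also have
$$|R(t')-R|+R\,|b(t')-b(t)|\le\kappa\theta^6(\ell+\theta^{-8}D)\Delta.$$
By (13), $u$ and $\varrho$ change by at most $\kappa(\sqrt\theta\,\ell+\theta^{-9}D)\Delta$. Adding $|\xi|$ proves (19).

The constant $\kappa$ in (19) does not depend on $\theta$. We may therefore take $\theta$ to be an absolute power of $\eta$ such that, in addition, $\kappa\sqrt\theta\le\varepsilon/(2L)$.

Start with the segment from $(x,r)$ to $(\tilde x,\tilde r)$. Its balls lie in $U$ by convexity, and this persists in later rounds by (17). Iterating (19) $L$ times bounds the left side of (iii) by
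$$e^{\varepsilon/2}\big(|\tilde x-x|+4dM|\tilde r-r|+L\kappa\theta^{-9}D\big).$$
Here $e^{\varepsilon/2}\le1+\varepsilon$. The other coefficients are at most an absolute power of $1/\eta$, and hence of $2d/\varepsilon$. ∎

**Remark 3.1.** Suppose that $B_r(x)$ contains a zero of every operator in some class. Then $\Xi(\cdot,x,r)$ is a Lipschitz selection, on that class, of the sets $\{y:\operatorname{dist}(0,T(y))\le\varepsilon\}$. If $r=0$, then $\Xi=x$. We use this below to make selections pass through a prescribed point.

For saddle functions, no bound on subgradients is needed. Let $\mathcal H$ be the set of continuous convex-concave functions on the product of the closed unit balls of $\mathbb R^n$ and $\mathbb R^m$.

**Corollary 3.1.** *Let $H_0\in\mathcal H$ and $g_0\in\partial H_0(0,0)$. There is a map $\Gamma:\mathcal H\to\mathbb R^{n+m}$ with $\Gamma(H_0)=g_0$ such that*
$$\Gamma(H)\in\bigcup_{|(p,w)|\le1/2}\partial H(p,w),\qquad|\Gamma(\tilde H)-\Gamma(H)|\le(2(n+m))^c\,\|\tilde H-H\|_\infty .$$

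*Proof.* Put $d=n+m$. For $x=(x_1,x_2)$, let $S_H(x)$ be the set of saddle points of
$$H(p,w)-\langle x_1,p\rangle+\langle x_2,w\rangle,$$
and let $\varphi_H(x)$ be the saddle value. By the minimax theorem, $T_H=\frac12S_H$ has nonempty convex values in $B$. Its graph is closed.

If $(p,w)\in S_H(x)$, then for all $(\tilde p,\tilde w)$,
$$H(p,\tilde w)-H(\tilde p,w)\le\langle x,(p-\tilde p,w-\tilde w)\rangle.$$
Adding the corresponding inequality for $\tilde H$ gives
$$\langle x-\tilde x,v-\tilde v\rangle\ge-\|H-\tilde H\|_\infty\qquad\text{for }v\in T_H(x),\ \tilde v\in T_{\tilde H}(\tilde x).\tag{20}$$
In particular, $T_H\in\mathcal M$.

The function $\varphi_H$ is Lipschitz. For $(p,w)\in S_H(x)$,
$$\varphi_H(x_1',x_2)\le\varphi_H(x)-\langle x_1'-x_1,p\rangle,\qquad\varphi_H(x_1,x_2')\ge\varphi_H(x)+\langle x_2'-x_2,w\rangle.$$
So $2T_H=(-\nabla_{x_1}\varphi_H,\nabla_{x_2}\varphi_H)$ almost everywhere. Since $|\varphi_H-\varphi_{\tilde H}|\le\|H-\tilde H\|_\infty$, (3) gives
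$$\|T_H-T_{\tilde H}\|_{\mathbb R^d}\le d^2\|H-\tilde H\|_\infty.$$

Obtain $x^0$ from $g_0$ by changing the sign of the second block, so that $0\in T_{H_0}(x^0)$. Let $t=\|H-H_0\|_\infty$. If $t>0$, use (F2) to solve $x+64tv=x^0$ with $v\in T_H(x)$. By (20), $|v|\le1/8$, and so $|x-x^0|\le8t$. Thus $\operatorname{dist}(0,T_H(B_{8t}(x^0)))\le1/8$, and this also holds for $t=0$.

Apply Theorem 3.1 with $\varepsilon=1/8$, and put
$$(x_1,x_2)=\Xi(T_H,x^0,8t),\qquad\Gamma(H)=(x_1,-x_2).$$
By (ii), $S_H(x_1,x_2)$ contains a point $(p,w)$ of norm at most $1/2$. It is an interior saddle point, so $\Gamma(H)\in\partial H(p,w)$. Part (i) gives $\Gamma(H_0)=g_0$. Part (iii) with $U=\mathbb R^d$ gives the Lipschitz constant $\Lambda(8+d^2)$. ∎

We return to problem (4). For maps that are admissible on $B_\varepsilon(\bar p)$, put
$$\mathbf d(\bar F,\bar G)=\sup_{p\in B_\varepsilon(\bar p)}d_H\big(\bar F(p)+K,\ \bar G(p)+K\big).$$

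**Theorem 3.2.** *Let $\bar p\in\mathbb R^n$, $|\bar y^*|=1$ and $0<\varepsilon\le1$, with $B_\varepsilon(\bar y^*)\subset K^*$. To every $\bar F$ that is admissible on $B_\varepsilon(\bar p)$ one can assign a pair $\Pi(\bar F)=(p^*,y)$ with the following properties.*

(i) *There are $p\in\mathbb R^n$ and $y^*\in K^*_{up}$ with $|(p-\bar p,\,y^*-\bar y^*)|<\varepsilon$ such that*
$$y\in\mathcal F(p),\qquad p^*\in\hat D^*\mathcal F(p,y)(y^*).$$

(ii) *For all admissible $\bar F$ and $\bar G$,*
$$|\Pi(\bar F)-\Pi(\bar G)|\le\frac{(2(n+m))^c}{\varepsilon}\,\mathbf d(\bar F,\bar G).$$

*Moreover, given an admissible $\bar F_0$, a point $\bar y\in\mathcal F_0(\bar p)$ and $\bar p^*\in\hat D^*\mathcal F_0(\bar p,\bar y)(\bar y^*)$, one can arrange that $\Pi(\bar F_0)=(\bar p^*,\bar y)$.*

*Proof.* A finite convex-concave function on a product of open convex sets is continuous [18, Theorem 35.1]. Hence
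$$H_{\bar F}(p,w)=\frac2\varepsilon\,H\Big(\bar p+\frac\varepsilon2p,\ \bar y^*+\frac\varepsilon2w\Big)$$
belongs to $\mathcal H$. At corresponding interior points it has the same subgradients as $H$. The weights involved lie in $K^*$ and have norm at most $3/2$, so
$$\|H_{\bar F}-H_{\bar G}\|_\infty\le3\,\mathbf d(\bar F,\bar G)/\varepsilon.$$

By Proposition 3.1, $g_0=(\bar p^*,\bar y)$ lies in $\partial H_{\bar F_0}(0,0)$. If no pair is prescribed, take any admissible $\bar F_0$ and any $g_0$ in this nonempty set. Put $\Pi(\bar F)=\Gamma(H_{\bar F})$. Corollary 3.1 and Proposition 3.1 give all the assertions. ∎

The following example shows that both $p$ and $y^*$ must be allowed to move, and that the constant has the right form.

**Example 3.2.** In (a) and (b), let $n=m=1$, $K=\mathbb R_+$, $\bar p=0$, $\bar y^*=1$ and $\varepsilon\le1/2$.

(a) Let $\bar F_t(p)=\{|p-t|\}$. At $p=0$ and $t\ne0$, the only coderivative element is $-y^*\operatorname{sign}t$. So no continuous selection keeps $p=\bar p$.

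(b) Let $\bar F(p)=\{0\}$ and $\bar G(p)=\{p\}$. Property (i) forces $p^*=0$ for $\bar F$ and $p^*\ge1/2$ for $\bar G$, while $\mathbf d(\bar F,\bar G)=\varepsilon$. So the constant in (ii) is at least $1/(2\varepsilon)$.

(c) Let $K=\mathbb R^2_+$ and $\bar y^*=(1,1)/\sqrt2$. Let $\bar F_t(p)$ be the segment from $(0,0)$ to $(1,t-1)$ for every $p$. The minimizer of $\bar y^*$ jumps between the endpoints at $t=0$. By Proposition 3.1, no continuous selection keeps $y^*=\bar y^*$.

(d) On constant maps with compact convex values, $y$ is a Lipschitz selection of the compact convex subsets of $\mathbb R^m$. Every such selection has a constant of order at least $\sqrt m$; see [17]. So the bound cannot be free of the dimension.

For explicit constraints, the theorem selects efficient values together with Lagrange multipliers.

**Corollary 3.2.** *Let $\bar p,\bar y^*,\varepsilon$ be as in Theorem 3.2. Let $\Theta\subset X$ be compact and convex, and fix $\beta>0$ and $\sigma\ge\varepsilon$. Consider the problems*
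$$\operatorname{Min}_K\{f(x)\mid x\in\Theta,\ h(x)\le p\},$$
*where $f:\Theta\to\mathbb R^m$ is continuous and $K$-convex with $|f|\le\beta$, and $h:\Theta\to\mathbb R^n$ has continuous convex components with $\max_i(h_i(x)-\bar p_i)\le-2\sigma$ for some $x\in\Theta$. One can assign to each $(f,h)$ a pair $(y,\mu)\in\mathbb R^m\times\mathbb R^n_+$ such that*
$$|(\tilde y,\tilde\mu)-(y,\mu)|\le\frac{(2(n+m))^c}{\varepsilon}\Big(\|\tilde f-f\|_\infty+\frac{2\beta}{\sigma}\|\tilde h-h\|_\infty\Big).$$
*For some $(p,y^*)$ within $\varepsilon$ of $(\bar p,\bar y^*)$, there is an efficient solution $x$ at $p$ with $f(x)=y$ and $\langle\mu,h(x)-p\rangle=0$ that minimizes $\langle y^*,f\rangle+\langle\mu,h\rangle$ over $\Theta$.*

*Proof.* The image maps are admissible on $B_\varepsilon(\bar p)$. Let $t=\|\tilde h-h\|_\infty$ and $\lambda=t/(t+\sigma)$. Let $x$ be feasible for $(h,p)$ with $p\in B_\varepsilon(\bar p)$, and let $\tilde x$ be a Slater point for $\tilde h$ as in the statement. Then $(1-\lambda)x+\lambda\tilde x$ is feasible for $(\tilde h,p)$. So $(1-\lambda)\tilde f(x)+\lambda\tilde f(\tilde x)$ lies in the perturbed image set plus $K$. It is within $\|\tilde f-f\|_\infty+2\beta t/\sigma$ of $f(x)$. By symmetry, this bounds $\mathbf d$.

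Take $(p^*,y)$ from Theorem 3.2 and put $\mu=-p^*$. By Proposition 3.1, $p^*$ is a subgradient of the optimal value function of the problem scalarized by $y^*$, and $y$ is the outcome of one of its solutions. By convex duality, $\mu$ is a Lagrange multiplier for that solution. ∎

Our last application concerns monotone games, which go back to Rosen [20]. It uses Theorem 3.1 for operators that need not come from a saddle function.

Fix a nonempty compact convex set $\Theta\subset\mathbb R^d=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_k}$, a number $\rho>0$ and an open convex set $U\supset\Theta+\rho B$. A *bounded monotone game* $\mathcal G$ consists of:

- a nonempty compact convex set $C=C_1\times\dots\times C_k\subset\Theta$;
- continuous costs $f_i:U\to\mathbb R$, convex in $x_i$, such that the pseudo-gradient $G=\partial_{x_1}f_1\times\dots\times\partial_{x_k}f_k$ is monotone on $U$ and takes values in $B$.

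**Theorem 3.3.** *Let $0<\varepsilon\le1$. To every bounded monotone game one can assign a point $x(\mathcal G)\in C$ that is a Nash equilibrium for the costs $f_i(x)-\langle v_i,x_i\rangle$, for some $v$ with $|v|\le\varepsilon$, in such a way that*
$$|x(\tilde{\mathcal G})-x(\mathcal G)|\le\Big(\frac{2d}{\varepsilon}\Big)^c\Big(1+\frac{\operatorname{diam}\Theta}{\rho}\Big)\Big(\max_i\sup_U|\tilde f_i-f_i|+d_H(\tilde C,C)\Big).$$

*Proof.* By (F4), choose for each game an operator $T\in\mathcal M$ that equals $\frac14(G+3\,\partial\operatorname{dist}(\cdot,C))$ on $U$. By (3), $\|\tilde T-T\|_U$ is at most $d^2$ times the last factor in the statement. By (F3) applied to $G$ on $C$, and because $\partial\operatorname{dist}(\cdot,C)=N_C\cap B$ on $C$, the operator $T$ has a zero $y_0\in C$.

We claim that
$$v\in T(y),\ |v|<1/2\quad\Longrightarrow\quad y\in C.\tag{21}$$
Suppose that $y\notin C$. Let $y'$ be its projection onto $C$, and put $e=(y-y')/|y-y'|$. For $g\in G(y')$ we have $(g+3e)/4\in T(y')$. Monotonicity gives $\langle v,e\rangle\ge1/2$, which proves (21).

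Apply Theorem 3.1 with the tolerance $\alpha=\varepsilon/12$, and let $\Lambda$ be its constant. Fix $o\in\Theta$ and put
$$r=\frac{\rho}{1+\Lambda},\qquad s=\frac{\alpha r}{2},\qquad\lambda=\frac{\operatorname{diam}\Theta+2s}{\alpha^2}.$$
Define $x^0$ and $b$ by $x^0+\lambda b=o$ and $b=T_s(x^0)$. By (2) at $(y_0,0)$, we have $\lambda|b|^2\le\operatorname{diam}\Theta+2s$. So $|b|\le\alpha$.

By (F2), choose $(y,v)\in\operatorname{gph}T$ with $y-x^0=(r/\alpha)(b-v)$. Then (2) gives $|b-v|\le\alpha$. Thus $|y-x^0|\le r$ and $|v|\le2\alpha$. By (21), $y\in C$, so $B_{\Lambda r}(x^0)\subset\Theta+\rho B\subset U$. As in (10),
$$|\tilde x^0-x^0|\le(\lambda/s)\|\tilde T-T\|_U.$$

Put $x=x(\mathcal G)=\Xi(T,x^0,r)$. Theorem 3.1(iii) gives the Lipschitz estimate. By Theorem 3.1(ii), $T(x)$ contains a vector $v'$ with $|v'|\le3\alpha$. By (21), $x\in C$, and so $4v'\in G(x)+N_C(x)$. This is the equilibrium condition for the tilt $4v'$, whose norm is at most $\varepsilon$. ∎

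**Example 3.3.** Monotonicity cannot be dropped. On $[-1,1]^2$ consider the costs
$$f_1=-x_1(x_2+t),\qquad f_2=-x_2(x_1+t),\qquad|t|\le2,$$
with tilts of size at most $1/4$. Suppose that $x(t)$ is a continuous choice of tilted equilibria. Then $x(-2)=(-1,-1)$. For $t\le0$, both players strictly prefer $-1$ at every profile near $(-1,-1)$. So $\{t\in[-2,0]:x(t)=(-1,-1)\}$ is open and closed in $[-2,0]$, and $x(0)=(-1,-1)$. The same argument from $t=2$ gives $x(0)=(1,1)$, a contradiction. After the costs and tilts are scaled by a constant, these games satisfy every other assumption of Theorem 3.3.

## REFERENCES

1. D. T. V. An, N. H. Hung and N. V. Tuyen, Subdifferentials and coderivatives of efficient point multifunctions in parametric convex vector optimization, *J. Optim. Theory Appl.*, **202** (2024), 745-770.

2. F. Areces, J. C. Duchi and M. Sommers, Random tilts to find stationary points in stochastic convex optimization, arXiv:2609.17798, 2026.

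3. H. Attouch and R. J.-B. Wets, Quantitative stability of variational systems: III. ε-approximate solutions, *Math. Prog.*, **61** (1993), 197-214.

4. N. X. D. Bao and T. H. Cao, Second-order sensitivity of efficient solution maps in parametric vector optimization with set constraints, arXiv:2606.28965, 2026.

5. H. Brézis, *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*, North-Holland, Amsterdam, 1973.

6. A. Brøndsted and R. T. Rockafellar, On the subdifferentiability of convex functions, *Proc. Amer. Math. Soc.*, **16** (1965), 605-611.

7. R. S. Burachik and B. F. Svaiter, ε-enlargements of maximal monotone operators in Banach spaces, *Set-Valued Anal.*, **7** (1999), 117-132.

8. M. J. Cánovas, M. A. López, B. S. Mordukhovich and J. Parra, Subdifferentials and stability analysis of feasible set and Pareto front mappings in linear multiobjective optimization, arXiv:1907.09985, 2019.

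9. T. D. Chuong and J. C. Yao, Coderivatives of efficient point multifunctions in parametric vector optimization, *Taiwanese J. Math.*, **13** (2009), 1671-1693.

10. Z. Feinstein, Continuity and sensitivity analysis of parameterized Nash games, arXiv:2007.04388, 2020.

11. P. G. Georgiev, Parametric Ekeland's variational principle, *Appl. Math. Lett.*, **14** (2001), 691-696.

12. N. Q. Huy, B. S. Mordukhovich and J. C. Yao, Coderivatives of frontier and solution maps in parametric multiobjective optimization, *Taiwanese J. Math.*, **12** (2008), 2083-2111.

13. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.*, **29** (1962), 341-346.

14. B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation*, Vol. I, Springer, Berlin, 2006.

15. D. J. Newman, Location of the maximum on unimodal surfaces, *J. ACM*, **12** (1965), 395-398.

16. R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Springer, Berlin, 1993.

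17. K. Przesławski and D. Yost, Continuity properties of selectors and Michael's theorem, *Michigan Math. J.*, **36** (1989), 113-134.

18. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

19. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

20. J. B. Rosen, Existence and uniqueness of equilibrium points for concave n-person games, *Econometrica*, **33** (1965), 520-534.

21. T. Tanino, Stability and sensitivity analysis in convex vector optimization, *SIAM J. Control Optim.*, **26** (1988), 521-536.

22. X. W. Xue, S. J. Li, C. M. Liao and J. C. Yao, Sensitivity analysis of parametric vector set-valued optimization problems via coderivatives, *Taiwanese J. Math.*, **15** (2011), 2533-2554.
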